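\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\plc}{\mathit{PS}^\mathit{cwa}}
\newcommand{\eplc}{\mathit{PS}^+}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\card}{\mathit{card}}
\newcommand{\occ}{\mathit{occ}}
\newcommand{\cnt}{\mathit{cnt}}
\newcommand{\both}{\mathit{both}}
\newcommand{\invc}{\mathit{invc}}
\newcommand{\vtx}{\mathit{vtx}}
\newcommand{\edge}{\mathit{edge}}
\newcommand{\tr}{\mathbf{T}}
\newcommand{\fa}{\mathbf{F}}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Compiling cardinality constraints\\ without breaking their symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of replacing a cardinality constraint by clauses
that treat all constrained atoms alike, as the grounding of a program
over unordered constants does. Such a {\em symmetric encoding} may use
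auxiliary atoms, but must be invariant under an action of the symmetric
group. We charge it for its size and for the length of the resolution
refutations that reject violating assignments. For the constraint ``at
most $k$ of $n$ atoms are true'', where $\log n\leq k<n/2$, the least
possible cost is $2^{\Theta(\sqrt{k\log n})}$. We obtain an equally tight
bound for every nontrivial constraint on the number of true atoms. The
lower bound rests on a switching lemma for matchings, which also shows
that Res($r$) refutations of the bijective pigeonhole principle with
$m+1$ pigeons and $m$ holes need $2^{\Omega(m/r)}$ lines. As an
application, we give vertex-cover instances that take linearly many
branchings in the logic $\eplc$ and, when vertices are unordered names,
exponentially many resolution steps for every program in its
cardinality-free fragment $\plc$.
\end{abstract}

\section{Introduction}

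A constraint on the number of true atoms can reach a solver in two ways.
It can be kept as a primitive of the language, or it can be compiled into
clauses. East and Truszczy\'nski \cite{et01} faced this choice when they
based an answer-set programming system on propositional logic. Their
logic $\plc$ has only clause schemata, and its extension $\eplc$ adds
cardinality atoms ({\em c-atoms}). They proved that the two logics have
the same expressive power. Nevertheless, they advised against compiling
c-atoms, because the resulting clausal theories were too large.

Size alone is not an obstacle. Totalizers \cite{bb03} and counters
\cite{sinz05} are small, and still smaller encodings continue to be found
\cite{kps26}. However, these constructions first arrange the atoms in a
sequence, a tree or some other pattern. The arrangement is foreign to the
constraint, and it can matter more to a solver than the type of the
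encoding \cite{reeves25}. Moreover, it is not available inside the logic.
If constants are symbolic names, a program may {\em guess} an order on
them, but its grounding is invariant under all permutations of the names.

In this paper we ask what compilation costs when the symmetry has to be
kept. Small symmetric encodings exist: it suffices to guess a numbering of
the true atoms. But then a solver that is handed too many true atoms must
refute a pigeonhole formula to notice the violation. We therefore measure
both the size of an encoding and the number of resolution steps needed to
reject a complete violating assignment. To our knowledge, this question has
not been studied.

We answer it, up to a constant factor in the exponent, for every
constraint on the number of true atoms. For ``at most half of the $n$
atoms are true'', the direct clausal form and the guessed numbering both
cost $2^{\Omega(n)}$. The optimum turns out to be
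$2^{\Theta(\sqrt{n\log n})}$, and the same holds for parity. Behind this
value is a trade-off. If each atom and clause of the encoding may refer
to $r$ inputs, where $2\leq r\leq\sqrt{n/\log n}$, then the best
achievable length of refutations is $2^{\Theta(n/r)}$.

Symmetry has long been studied as a restriction on other formalisms.
Symmetric linear programs can count at polynomial cost \cite{yan91,ado19},
while symmetric circuits of AND, OR and NOT gates cannot
\cite{dgs86,ad17}. These results do not settle our question, since a
refutation of a symmetric theory need not itself be symmetric. Lower bounds
for whole classes of grounded first-order sentences are due to Riis
\cite{riis01}, for tree-like resolution, and to Dantchev and Riis
\cite{dr03}, for relativized sentences. They concern a fixed sentence,
whereas we need the precise dependence on $r$. A different trade-off,
between the size of an encoding of parity and its number of auxiliary
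atoms, appears in \cite{ekms22}.

Our lower bound is a reduction from the pigeonhole principle with $m$
holes in a system that handles conjunctions of $r$ literals. Haken
\cite{hak85} proved the bound $2^{\Omega(m)}$ for $r=1$. The bounds known
to us for larger $r$ are $2^{m/(\log m)^{O(1)}}$ for $r=2$ \cite{abe02},
and bounds of the form $2^{m^{\varepsilon}}$, which were proved for weaker
principles \cite{sbi04,raz15} or for stronger systems
\cite{pbi93,kpw95,has25}. We need, and prove, the bound $2^{\Omega(m/r)}$.
Our upper bound uses the all-different tests with which Lecomte and
Ramakrishnan \cite{lr26} recently built optimal depth-3 circuits for
majority. We show that a resolution refutation can maintain such tests
while the underlying counts change.

The next section defines symmetric encodings. Section \ref{cost} states
the main results, and Section \ref{enc} constructs an optimal encoding.
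Section \ref{comp} returns to the logics $\plc$ and $\eplc$. The proof of
the general lower bound follows the conclusions, in the appendix.

\section{Symmetric encodings}
\label{basic}

We assume that $n\geq 2$, write $[n]$ for $\{1,\ldots,n\}$ and take
logarithms to base 2. A {\em theory} is a finite set of propositional
clauses. Its {\em size} is the number of occurrences of literals in it. The
{\em length} of a resolution refutation is its number of clauses. Lower
bounds on length apply to the Davis-Putnam procedure and to standard
clause learning \cite{bks04}.

A {\em cardinality constraint} on atoms $x_1,\ldots,x_n$ is a nonempty
proper subset $W$ of $\{0,\ldots,n\}$. We identify an assignment with the
set $X\subseteq[n]$ of indices of true atoms, and say that $X$ {\em
violates} $W$ if $|X|\notin W$. For a theory $F$, we denote by $F[X]$ the
result of adding to $F$ the unit clauses $x_i$, $i\in X$, and $\neg x_i$,
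$i\notin X$. We call $F$ an {\em encoding} of $W$ if $F[X]$ is
unsatisfiable precisely when $X$ violates $W$. An encoding may contain any
number of auxiliary atoms.

A theory $F$ is {\em symmetric} if it comes with an action of the group
$S_n$ on literals that commutes with negation and maps clauses of $F$ to
clauses of $F$. For a symmetric encoding we also require that
$\pi x_i=x_{\pi(i)}$ for all $\pi\in S_n$. We define $\cost(W)$ as the
least $S$ for which $W$ has a symmetric encoding $F$ such that
\begin{description}
\item[C1:] the size of $F$ is at most $S$, and
\item[C2:] for every $X$ violating $W$, the theory $F[X]$ has a resolution
refutation of length at most $S$.
\end{description}
Without the symmetry requirement the cost would always be polynomial, as
unit propagation can evaluate a counter that scans $x_1,\ldots,x_n$.

A set $T\subseteq [n]$ is a {\em support} of a literal or a clause if that
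literal or clause is fixed by every even permutation fixing each element of
$T$. If $T$ supports $\lambda$, then $\pi(T)$ supports $\pi\lambda$.
Moreover, for even $\pi$, the literal $\pi\lambda$ depends only on the
restriction of $\pi$ to $T$. The same holds for clauses. A symmetric theory
has {\em arity} at most $r$ if each of its clauses and literals has a
support with at most $r$ elements.

For example, the {\em binomial encoding} of ``at most $k$'' consists of the
clauses $\bigvee_{i\in T}\neg x_i$, where $|T|=k+1$. It is symmetric and
has arity at most $k+1$. Arity should not be confused with clause width:
the clause $x_1\vee\ldots\vee x_n$ has an empty support. The following
standard observation shows that small theories have small arity.

\begin{lemma}
\label{supp}
Let $n\geq 10$ and $1\leq s\leq n/4$. A symmetric theory of size less than
$\binom{n}{s}$ has arity less than $s$.
\end{lemma}
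Proof: The orbit of a clause or a literal of the theory has fewer than
$\binom{n}{s}$ elements. For such $n$ and $s$, every subgroup of $S_n$ of
index less than $\binom{n}{s}$ contains all even permutations that fix
pointwise some set of fewer than $s$ elements
\cite[Theorem 5.2B]{dm96}. We apply this fact to the stabilizer. \eop

\section{The cost of a cardinality constraint}
\label{cost}

The cost depends on how far from the two ends of the range the constraint
changes its value. We define
\[
\mu(W)=\max\{\min(k+1,n-k)\colon 0\leq k<n,\ |W\cap\{k,k+1\}|=1\}.
\]
Thus $\mu=k+1$ for ``at most $k$'' with $k<n/2$, and $\mu=\lceil n/2\rceil$
for parity. All constants implicit in this section and the next are
absolute. Our main result is the following.

\begin{theorem}
\label{main}
For every cardinality constraint $W$ on $n$ atoms,
\[
\log\cost(W)=\Theta\bigl(\log n+\sqrt{\mu(W)\log n}\,\bigr).
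\]
\end{theorem}

\begin{corollary}
A family of cardinality constraints has polynomial cost if and only if
$\mu=O(\log n)$. Majority and parity have cost $2^{\Theta(\sqrt{n\log n})}$.
\end{corollary}

Theorem \ref{main} follows from a trade-off between arity and length.

\begin{theorem}
\label{trade}
There is a constant $c>0$ such that the following holds for every
cardinality constraint $W$ on $n$ atoms, with $\mu=\mu(W)$, and every
integer $r\in[n]$.
\begin{enumerate}
\item If $r\leq c\sqrt{\mu}$ and $F$ is a symmetric encoding of $W$ of
arity at most $r$, then for some violating $X$ all resolution refutations
of $F[X]$ have length at least $2^{c\mu/r}$.
\item There is a symmetric encoding $E_r$ of $W$, of arity at most $2r$ and
size $n^{O(r)}$, such that for every violating $X$ the theory $E_r[X]$ has
a resolution refutation of length $n^{O(r)}2^{O(\mu/r)}$.
\end{enumerate}
\end{theorem}

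\noindent
Proof of Theorem \ref{main}: For the upper bound we use the second part of
Theorem \ref{trade} with $r=\lceil\sqrt{\mu/\log n}\,\rceil$.

Every $x_i$ occurs in every encoding, so $\cost(W)\geq n$. For the lower
bound we may therefore assume that $n$ is large and $\mu\geq\log n$. Let
$r=\lfloor\sqrt{\mu/\log n}\rfloor$. An encoding of size at least
$\binom{n}{r}$ has size at least
$n^{r/2}\geq 2^{\sqrt{\mu\log n}/4}$. A smaller symmetric encoding has
arity less than $r$, by Lemma \ref{supp}. Since $r\leq c\sqrt\mu$, it
requires refutations of length $2^{c\mu/r}\geq 2^{c\sqrt{\mu\log n}}$. \eop

We prove the second part of Theorem \ref{trade} in Section \ref{enc}. The
first part is a special case of a statement that we will also apply to
programs. Let $X,X'\subseteq[n]$ be such that $X\setminus X'$ and
$X'\setminus X$ have $m+1$ and $m$ elements, in either order. Let $M$ be a
model of a symmetric theory $F$. We call a literal $\lambda$ {\em
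$r$-local} if it has a support $T$, $|T|\leq r$, such that $M$ satisfies
$\pi\lambda$ whenever $\pi$ maps $T\cap X$ into $X'$ and $T\setminus X$
into $[n]\setminus X'$. Informally, $\lambda$ says about $X$ something
that $M$ says about $X'$. The next theorem is proved in the appendix.

\begin{theorem}
\label{local}
There is a constant $c_0\in(0,1)$ with the following property. Let $X$,
$X'$, $m$, $F$ and $M$ be as above, let $F$ have arity at most $r$, where
$r\geq 1$, and let $L$ be a set of $r$-local literals, viewed as unit
clauses.
\begin{enumerate}
\item If $r^2\leq c_0m$, every resolution refutation of $F\cup L$ has
length at least $2^{c_0m/(2r)}$.
\item If $3r\leq m$, unit propagation does not refute $F\cup L$.
\end{enumerate}
\end{theorem}

\noindent
Proof of Theorem \ref{trade}, first part: Let $k$ attain the maximum in the
definition of $\mu$, and let $m=\mu-1$. Since $\mu\leq k+1$ and
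$k+\mu\leq n$, there are disjoint sets $A,H,Z\subseteq[n]$ of sizes $m+1$,
$m$ and $k-m$. Exactly one of $Z\cup A$ and $Z\cup H$ violates $W$. We call
it $X$ and the other one $X'$, and we take a model $M$ of $F[X']$. The unit
clauses describing $X$ are 1-local. Let $c=c_0/4$. The assumption
$1\leq r\leq c\sqrt\mu$ implies $m\geq\mu/2$ and $r^2\leq c_0m$, so
Theorem \ref{local} gives the bound. \eop

The same sets show that the binomial encoding of ``at most $k$'', $k<n/2$,
is optimal up to a polynomial among symmetric encodings if search is not
allowed. In view of the link between unit propagation and circuits
\cite{bknw09}, this is a clausal counterpart of the results on symmetric
circuits cited earlier.

\begin{proposition}
Let $n\geq 12$ and let $F$ be a symmetric encoding of $W$. If unit
propagation refutes $F[X]$ for every violating $X$, then the size of $F$ is
at least $\binom{n}{s}$, where $s=\lceil\mu(W)/3\rceil$.
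\end{proposition}
Proof: The case $s=1$ is trivial. Otherwise, since $s\leq n/4$, a smaller
theory has arity at most $s-1$. As $3(s-1)\leq\mu-1$, this contradicts the
second part of Theorem \ref{local}. \eop

\section{An optimal encoding}
\label{enc}

The encoding $E_r$ guesses a listing of the inputs in which the true ones
come first. It then adds redundant counters for {\em all} sets
$B\subseteq[n]$ with $|B|\leq r$, which we call {\em blocks}. We use the
following atoms:
\begin{itemize}
\item $\card(a)$, for $a\in W$: there are $a$ true inputs;
\item $\occ(i,j)$, for $i,j\in[n]$: input $i$ occupies position $j$;
\item $\cnt(B,j,u)$, for a block $B$, $0\leq j\leq n$ and $0\leq u\leq r$:
exactly $u$ elements of $B$ occupy positions up to $j$;
\item $\both(y,y')$, for any two $\cnt$-atoms $y,y'$, possibly equal.
\end{itemize}
The theory consists of all instances of the following clauses.
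\begin{description}
\item[E1:] $\tr\Ra\bigvee_{a\in W}\card(a)$
\item[E2:] $\tr\Ra\bigvee_i\occ(i,j)$, \ and \
$\occ(i,j)\wedge\occ(i,j')\Ra\fa$ for $j\neq j'$
\item[E3:] $\card(a)\wedge\occ(i,j)\Ra x_i$ for $j\leq a$, \ and\\
$\card(a)\wedge\occ(i,j)\wedge x_i\Ra\fa$ for $j>a$
\item[E4:] $\tr\Ra\bigvee_u\cnt(B,j,u)$, \ and \
$\cnt(B,j,u)\wedge\cnt(B,j,u')\Ra\fa$ for $u\neq u'$
\item[E5:] $\tr\Ra\cnt(B,0,0)$, \ and \ $\tr\Ra\cnt(B,n,|B|)$
\item[E6:] $\cnt(B,j-1,u)\wedge\occ(i,j)\wedge\cnt(B,j,u')\Ra\fa$ for
$u'\neq u+|B\cap\{i\}|$
\item[E7:] $y\wedge y'\Ra\both(y,y')$, \ $\both(y,y')\Ra y$, \
$\both(y,y')\Ra y'$.
\end{description}

By (E2), $\occ$ is a bijection, and then (E1) and (E3) imply that the number
of true inputs belongs to $W$. Conversely, if it does, the intended
interpretation satisfies all the clauses. Permutations act on the
arguments $i$ and $B$. Hence $E_r$ is a symmetric encoding of $W$, of arity
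at most $2r$ and size $n^{O(r)}$.

We describe refutations as strategies that query atoms and forget answers
\cite{pud00}. A strategy is an acyclic graph of states, each labeled with a
partial assignment, its {\em record}. The initial record is empty. In each
step the strategy either branches on the value of an atom and adds it to
the record, or deletes part of the record. It stops at a {\em conflict},
that is, a record falsifying a clause of the theory. Going backwards from
the conflicts, one derives for each state a clause falsified by its record,
using at most one resolution step. Thus a strategy with $N$ states yields a
refutation of length at most $N$.

Our strategy will sweep through the positions and keep track of the total of
several counters. To remember each counter would take $\log(r+1)$ bits per
block. The next lemma reduces this to a constant. It is the idea of Lecomte
and Ramakrishnan \cite{lr26}, restated for one fixed partition into blocks.
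A {\em test} is a set of quadruples $(s,u,s',u')$ with $s,s'\in[r]$ and
$0\leq u,u'\leq r$. A vector $v\in\{0,\ldots,r\}^r$ {\em passes} the test
if no quadruple in it satisfies $v_s=u$ and $v_{s'}=u'$.

\begin{lemma}
\label{tests}
There is a family of $2^{O(r)}$ tests such that every vector in
$\{0,\ldots,r\}^r$ passes one of them, and any two vectors passing the same
test have the same sum of coordinates.
\end{lemma}
Proof: For $z\in\mathbb{Z}_r^r$ and $z'\in\mathbb{Z}_{r+1}^r$, we require
that the numbers $v_s+z_s$ be distinct modulo $r$, and that the numbers
$v_s+z'_s$ be distinct and nonzero modulo $r+1$. Each requirement involves
at most two coordinates, so together they form a test. If $v$ passes it,
the first list contains every residue and the second contains every nonzero
residue. This determines $\sum_s v_s$ modulo $r(r+1)$, and hence exactly,
because the sum lies between $0$ and $r^2$.

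For random $z$ and $z'$, a given vector passes with probability
\[
\frac{r!}{r^r}\cdot\frac{(r+1)!}{(r+1)^{r+1}}\geq e^{-2r-1}.
\]
It fails all of $\lceil r^2e^{2r+1}\rceil$ independent tests with
probability at most $e^{-r^2}$, and there are only $(r+1)^r<e^{r^2}$
vectors. \eop

We fix such a family. The {\em value} of a test is the common sum of the
vectors that pass it.

\medskip\noindent
Proof of Theorem \ref{trade}, second part: Let $|X|=b\notin W$. The strategy
first queries the atoms of (E1) until it finds a true atom $\card(a)$, which
it keeps in the record. We call the positions $j\leq a$ true and the others
false. Since $a\in W$ and $b\notin W$, the constraint changes its value
between $a$ and $b$. Therefore $\min(a,b)<\mu$ or $\min(n-a,n-b)<\mu$. In
other words, for one of the two truth values, the number $a'$ of positions
and the number $b'$ of inputs with that value satisfy $a'\neq b'$ and
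$\min(a',b')<\mu$. Let $Y$ consist of $\min(b',a'+1)\leq\mu$ inputs with
that value. This set has the following property.
\begin{quote}
$(*)$ If each position is assigned an input of the same truth value,
possibly with repetitions, then the number of positions assigned an element
of $Y$ differs from $|Y|$.
\end{quote}
Indeed, if $b'>a'$, this number is at most $a'<|Y|$. If $b'<a'$, it equals
$a'>|Y|$.

We split $Y$ into $h=\lceil |Y|/r^2\rceil$ {\em groups}, and each group into
$r$ blocks, some of them possibly empty. Consider a group with blocks
$B_1,\ldots,B_r$. To {\em read} it at $j$ is to query all atoms
$\cnt(B_s,j,u)$. This gives a conflict with (E4) or a vector of counts. A
test $\tau$ is {\em recorded} for the group at $j$ if the record contains
\[
\neg\both\bigl(\cnt(B_s,j,u),\cnt(B_{s'},j,u')\bigr)
\quad\mbox{for all } (s,u,s',u')\in\tau.
\]
If $\tau$ is recorded, reading a vector that fails $\tau$ gives a conflict
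with (E7). Conversely, once we have read a vector that passes $\tau$, we
can record $\tau$ by querying these $\both$-atoms, as any positive answer
conflicts with (E7). To {\em compress} a vector just read is to record the
first test of the family that it passes, and then forget the $\cnt$-atoms.

The strategy reads and compresses the groups at $0$, one at a time. By (E5),
all recorded tests have value 0. Then, for $j=1,\ldots,n$, it proceeds as
follows.
\begin{enumerate}
\item It uses (E2) to find a true atom $\occ(i,j)$, and queries $x_i$.
Unless input $i$ and position $j$ have the same truth value, there is a
conflict with (E3) or with a unit clause. Of the answers obtained in this
step it keeps only $\occ(i,j)$.
\item It updates the groups one at a time. It reads a group at $j-1$ and at
$j$, compresses the second vector, and forgets the first vector and the
old test.
\item It forgets $\occ(i,j)$.
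\end{enumerate}
If there is no conflict in step 2, the vector read at $j-1$ passes the old
test, and the two vectors are related as (E6) prescribes. So the value of the
test increases by one if the group contains $i$, and is unchanged otherwise.

After round $n$, the values of the recorded tests add up to the number of
rounds in which $i\in Y$. By $(*)$, the test of some group has a value
different from the size of that group. The strategy reads this group at $n$
and obtains a conflict with (E4), (E5) or (E7).

A state, including its record, is determined by $a$, $j$, $i$, at most $h+1$
tests, two partially read vectors, the place in the current sequence of
queries and a constant number of further answers. As $rh\leq\mu/r+r$, the
number of states is at most
\[
n^{O(1)}\cdot 2^{O(r(h+1))}\cdot(r+2)^{2r}\leq n^{O(r)}2^{O(\mu/r)}.
\]
This completes the proof. \eop

This strategy reuses states, which the Davis-Putnam procedure cannot do.
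Nevertheless, that procedure also has subexponential search trees.

\begin{proposition}
\label{dp}
Let $r=\lceil\sqrt n\,\rceil$. For every violating $X$, the theory $E_r[X]$
has a tree-like resolution refutation of length $2^{O(\sqrt n\log^2n)}$.
\end{proposition}
Proof: We find a true atom $\card(a)$ and split $X$ into at most $r$ blocks.
Call $j$ {\em correct} if the counters of these blocks at $j$ add up to
$\min(j,a)$. Unless (E4) or (E5) fails, $0$ is correct and $n$ is not.
Binary search finds an incorrect $j$ such that $j-1$ is correct. We then
find a true atom $\occ(i,j)$ and query $x_i$. Either (E3) or a unit clause
fails, or else $i\in X$ holds exactly when $j\leq a$, in which case (E6)
fails for some block. Each branch reads $O(r\log n)$ counters, so the tree
has $n^{O(1)}(r+1)^{O(r\log n)}$ nodes. \eop

\section{Computing with and without c-atoms}
\label{comp}

We recall from \cite{et01} that a $\plc$ program is a finite set of clause
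schemata whose consequents may contain existentially quantified atoms. It
is grounded by substituting constants for variables and expanding the
existential quantifiers into disjunctions over all constants. Equality and
integer arithmetic are evaluated during grounding, and an arithmetic atom
with a non-integer argument is false. An atom of a data predicate is true
exactly when it belongs to the data set. We represent this last condition
by unit clauses.

For a graph $G$ with $n$ vertices and a bound $k$, the data set $D(G,k)$ of
\cite{et01} lists the vertices ($\vtx$), the edges in both directions
($\edge$), the number $k$ and the integers $1,\ldots,n$. We assume that the
vertices are {\em names}, that is, non-integer constants that do not occur
in the program. In $\eplc$, that paper expresses the vertex-cover problem by
\[
\invc(X)\Ra\vtx(X),\quad \{\invc(\_)\}k,\quad
\edge(X,Y)\Ra\invc(X)\vee\invc(Y),
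\]
where the c-atom in the middle allows at most $k$ true atoms $\invc(v)$. Its
experiments favor this program over one particular $\plc$ program, and its
authors caution that other encodings might behave differently. The
following comparison holds for all programs.

\begin{theorem}
\label{vc}
Let $G_k$ be the complete bipartite graph $K_{k+1,k+1}$, whose vertices are
names.
\begin{enumerate}
\item For the $\eplc$ program above, a Davis-Putnam procedure that
backtracks as soon as the c-atom is violated rejects $(G_k,k)$ after at
most $k+1$ branchings, whichever ground atoms it branches on.
\item Let $P$ be a $\plc$ program such that, for all graphs $G$ on names and
all $k$, $(D(G,k),P)$ has a model if and only if $G$ has a vertex cover
with at most $k$ vertices. Then resolution refutations of the grounding of
$(D(G_k,k),P)$ have length $2^{\Omega(k)}$, with a constant depending
on $P$.
\end{enumerate}
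\end{theorem}
Proof: After the initial propagation, only the atoms $\invc(v)$ for vertices
$v$ are undecided. Making one of them false forces the $k+1$ atoms of the
opposite side to be true, which violates the c-atom. So the search continues
only along the branch on which all decisions are positive, and that branch
ends after at most $k+1$ decisions.

For the second part, let $v_1,\ldots,v_n$, $n=2k+2$, be the vertices. Let
$F$ be the grounding of $P$ over the constants of $D(G_k,k)$ and $P$. The
group $S_n$ acts on ground atoms by renaming the vertices, and $F$ is
invariant under this action. An atom is supported by the indices of its
vertex arguments. A clause is supported by the indices of the vertices
substituted for the universal variables of its schema. Hence the arity of
$F$ is at most some $r\geq 2$ depending only on $P$.

Let $X$ index one side of $G_k$, and let $X'\subseteq[n]\setminus X$ have
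$k$ elements. The complete bipartite graph $G'$ with sides indexed by $X'$
and $[n]\setminus X'$ has a vertex cover of size $k$. So $(D(G',k),P)$ has
a model $M$. Both data sets have the same constants, and so $M$ is a model
of $F$. The atom $\edge(v_i,v_j)$ belongs to $D(G_k,k)$ when exactly one of
$i,j$ is in $X$, and to $M$ when exactly one of them is in $X'$. The
remaining data atoms are the same in both instances and are invariant under
renaming. Thus the literals that fix the data atoms of $D(G_k,k)$ are
2-local, and Theorem \ref{local} applies with $m=k$ for all large $k$. \eop

The assumption that vertices are names cannot be dropped. If they are the
integers $1,\ldots,n$, a program can count along their order.

\section{Conclusions}

We determined the cost of symmetric compilation for all cardinality
constraints. The result supports the decision of East and Truszczy\'nski to
keep c-atoms in the language, for a reason other than the size of the
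binomial encoding. Once the threshold is more than logarithmically far from
both ends of the range, no symmetric encoding is both of polynomial size
and polynomially easy for resolution. On the other hand, an encoding that
shares the work between grounding and search costs only
$2^{O(\sqrt{n\log n})}$.

Our lower bounds do not cover solvers that go beyond resolution, for
instance by adding symmetry-breaking clauses. Our upper bounds show that
short refutations exist, and not that a particular heuristic finds them. Two
questions remain open. For tree-like refutations and the majority
constraint, Theorem \ref{main} and Proposition \ref{dp} leave a factor of
$\log^{3/2}n$ in the exponent. Also, we do not know whether the lower bound
holds when every permutation of the inputs extends to an automorphism of
the encoding, but these extensions cannot be chosen to form an action of
$S_n$.

\section*{Appendix}

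We first prove a lower bound for refutations of the pigeonhole principle in
a general form. We then derive Theorem \ref{local} from it.

Let $A$ and $H$ be disjoint sets with $|A|=m+1$ and $|H|=m$. Unless another
graph is specified, a {\em matching} is a set of disjoint edges between $A$
and $H$. We write $V(\gamma)$ for the set of vertices covered by a matching
$\gamma$. An {\em $r$-line} is a set of matchings, called its {\em terms},
each with at most $r$ edges. A matching {\em satisfies} a line if it
includes one of its terms.

Consider the game that starts with the empty matching and in which, in each
move, we name an uncovered vertex and an opponent must extend the matching by
an edge at that vertex. A line is a {\em $d$-axiom} if we can ensure that
within $d$ moves it is satisfied or the opponent has no reply. An {\em
$(r,d)$-refutation} is a sequence of $r$-lines that ends with the line having
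no terms, and in which every line is a $d$-axiom or follows from two earlier
lines. Here $D$ {\em follows from} $D'$ and $D''$ (possibly equal) if every
matching that satisfies both of them satisfies $D$.

\begin{theorem}
\label{php}
There is a constant $c_0\in(0,1)$ such that for all positive integers $m$,
$r$ and $w\leq c_0m/r$, every $(r,2w)$-refutation has more than $2^w$ lines.
\end{theorem}

As in \cite{sbi04}, the proof combines a switching lemma with a width
argument on a sparse graph. We begin with the latter, which is of a known
type \cite{bw01,ioss16}.

\begin{lemma}
\label{exp}
There are constants $\Delta$ and $\varepsilon\in(0,1)$ such that for every
integer $\ell\geq1/\varepsilon$ there is a bipartite graph $G$, with sides
of sizes $\ell+1$ and $\ell$ and degrees at most $\Delta$, and a family of
{\em good} matchings of $G$ with the following properties. The empty
matching is good, and subsets of good matchings are good. If $\gamma$ is
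good, $|\gamma|<\varepsilon\ell$ and $v\notin V(\gamma)$, then
$\gamma\cup\{e\}$ is good for some edge $e$ at $v$.
\end{lemma}
Proof: There are constants $\Delta$ and $\delta>0$ such that for all large
$\ell$ some graph on $\ell+1$ vertices has degrees at most $\Delta$, and
every set $S$ of at most $\delta\ell$ of its vertices has at least $3|S|$
neighbors \cite[Section 4.6]{hlw06}. Let $G$ be its bipartite double cover
with one vertex deleted. In $G$, every subset $S$ of one side with
$|S|\leq\delta\ell$ has at least $2|S|$ neighbors. We choose
$\varepsilon\leq\delta/(\Delta+1)$ so small that $G$ exists for all
$\ell\geq1/\varepsilon$.

An {\em obstacle} for a matching $\gamma$ of $G$ is a set of vertices that is
not covered by any matching of $G$ including $\gamma$. We call $\gamma$ good
if it has no obstacle of size at most $\delta\ell$. This property passes to
subsets.

Suppose that $\gamma$ is not good. In a bipartite graph, if a subset of one
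side and a subset of the other can each be covered by a matching, then so
can their union \cite{md58}. We apply this fact and Hall's theorem to
$G-V(\gamma)$. We obtain a set $S$ within one side of that graph, with
$|S|\leq\delta\ell$, that has fewer than $|S|$ neighbors outside
$V(\gamma)$. Then $2|S|<|S|+|\gamma|$. Hence $\gamma$ has an obstacle of
size less than $|\gamma|$. In particular, the empty matching is good.

Finally, let $\gamma$ and $v$ be as in the statement, and suppose that no
matching $\gamma\cup\{e\}$ with $e$ at $v$ is good. Each of these at most
$\Delta$ matchings has an obstacle of size at most $|\gamma|$. The union of
these obstacles and $\{v\}$ is an obstacle for $\gamma$ of size at most
$1+\Delta|\gamma|\leq\delta\ell$, a contradiction. \eop

Assume that $16\Delta^3r\ell\leq m$. Let $G^+$ be obtained from $G$ by adding
a set $R$ of $m-\ell$ disjoint edges on new vertices. A {\em placement} is a
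bijection $\theta$ from the vertices of $G^+$ to $A\cup H$ that maps the
larger side to $A$. One should think of $\theta(R)$ as fixed, and of the
remaining vertices as confined to a copy of $G$. The classical restrictions
\cite{pbi93,kpw95} leave a complete bipartite graph instead. Bounded degree
is what allows us to leave as many as $\Omega(m/r)$ vertices free.

We fix an order of the terms of each line, and an order of the edges of each
term. Given $\theta$, a term $t$ is {\em compatible} with a matching
$\gamma$ of $G$ if $\theta^{-1}(t)\cup\gamma$ is a matching of $G^+$. A {\em
run} of a line $D$ is a sequence
$\gamma_0,t_1,\sigma_1,\gamma_1,\ldots,\gamma_{h-1},t_h,\sigma_h$, where
$\gamma_0=\emptyset$, such that
\begin{description}
\item[R1:] $t_j$ is the first term of $D$ compatible with $\gamma_{j-1}$,
\item[R2:] $\sigma_j=\theta^{-1}(t_j)\setminus(R\cup\gamma_{j-1})$ is
nonempty, and
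\item[R3:] for $j<h$, $\gamma_j$ is a matching of $G$ that covers
$V(\sigma_j)$ and arises from $\gamma_{j-1}$ by adding edges that meet
$V(\sigma_j)$.
\end{description}
The {\em weight} of the run is $|\sigma_1|+\ldots+|\sigma_h|$. We prove the
following switching lemma by Razborov's encoding method (see \cite{bea94}).

\begin{lemma}
\label{switch}
For every $r$-line $D$ and every $s\geq1$, the fraction of placements under
which $D$ has a run of weight $s$ is at most
$(4\Delta^3r\ell/m)^s\leq4^{-s}$.
\end{lemma}
Proof: For each such placement $\theta$ we fix one run of weight $s$. The set
$V(\sigma_j)$ is disjoint from $V(\gamma_{j-1})$, which includes
$V(\sigma_i)$ for $i<j$. So $\sigma=\sigma_1\cup\ldots\cup\sigma_h$ is a
matching of $G$ with $s$ edges, and $s\leq\ell$. We list its edges as
$e_1,\ldots,e_s$, starting with those of $\sigma_1$, then $\sigma_2$, and so
on. The {\em code} of the run gives, for each $e_i\in\sigma_j$ in turn,
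\begin{itemize}
\item the edge $e_i$ itself (at most $\Delta\ell$ choices);
\item whether it is the last edge of $\sigma_j$ (2 choices);
\item the position of $\theta(e_i)$ in $t_j$ (at most $r$ choices);
\item if $j<h$, the partners of its two ends in $\gamma_j$ (at most
$\Delta^2$ choices).
\end{itemize}
There are at most $(2\Delta^3r\ell)^s$ codes, and a code determines all the
sets $\sigma_j$ and $\gamma_j$.

Choose any sequence $f_1,\ldots,f_s$ of distinct edges of $R$. There are at
least $(m-2\ell)^s\geq(m/2)^s$ choices. Let $\kappa$ be the side-preserving
involution that exchanges the ends of $e_i$ with those of $f_i$, for every
$i$, and fixes all other vertices. Put $\theta'=\theta\kappa$. We claim that
$\theta'$ and the code determine $\theta$ and $f_1,\ldots,f_s$. The lemma
then follows by counting.

We know the matching $\theta(R\cup\sigma)=\theta'(R\cup\sigma)$. We also know
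$\theta$ on the vertices of $G$ outside $V(\sigma)$, where it agrees with
$\theta'$. Suppose that we have recovered $\theta$ on $V(\sigma_i)$ for all
$i<j$. Since $V(\gamma_{j-1})$ is disjoint from $V(\sigma_i)$ for $i\geq j$,
we know $\theta(\gamma_{j-1})$. We can therefore compute
\[
N_j=\theta(R\cup\gamma_{j-1}\cup\sigma_j\cup\ldots\cup\sigma_h).
\]
The set $\theta^{-1}(N_j)$ is a matching of $G^+$ that includes
$\gamma_{j-1}$. So every term included in $N_j$ is compatible with
$\gamma_{j-1}$. As $t_j\subseteq N_j$, condition (R1) shows that $t_j$ is the
first term of $D$ included in $N_j$. The positions stored in the code now
give $\theta(e_i)$ for all $e_i\in\sigma_j$. Since placements preserve sides,
they give $\theta$ on $V(\sigma_j)$.

By induction we recover every $\theta(e_i)$. Then
$f_i=(\theta')^{-1}(\theta(e_i))$, which determines $\kappa$ and $\theta$.
\eop

\noindent
Proof of Theorem \ref{php}: Let $c_0=\varepsilon/(112\Delta^3)$ and
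$\ell=\lceil6w/\varepsilon\rceil\leq7w/\varepsilon$. Then
$16\Delta^3r\ell\leq m$, and Lemma \ref{exp} allows us to extend every good
matching with fewer than $6w$ edges. Suppose that a refutation has at most
$2^w$ lines. Since $\sum_{s\geq w}4^{-s}<2^{-w}$, Lemma \ref{switch} gives a
placement under which all runs of all its lines have weight less than $w$. We
use this placement to identify the vertices of $G^+$ with $A\cup H$. We say
that $\gamma$ {\em blocks} a line if $\gamma$ is good, $|\gamma|\leq2w$, and
no term of the line is compatible with $\gamma$.

We claim that if a line $D$ of the refutation is not blocked, then every good
matching $\beta$ with $|\beta|\leq4w$ extends, by at most $2w$ edges, to a
good matching $\beta'$ such that $R\cup\beta'$ satisfies $D$. We start with
$\beta'=\beta$ and build a run of $D$ in which every $\gamma_j$ is included
in $\beta'$. At stage $j$, the matching $\gamma_{j-1}$ is good and has fewer
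than $2w$ edges. It does not block $D$, so $t_j$ exists. If
$t_j\subseteq R\cup\gamma_{j-1}$, we are done. Otherwise we have a longer
run, whose weight is still less than $w$. We extend $\beta'$ by
Lemma \ref{exp} until it covers $V(\sigma_j)$. We then obtain $\gamma_j$ by
adding to $\gamma_{j-1}$ the edges of $\beta'$ that meet $V(\sigma_j)$. The
weight grows at each stage, so the process stops. The number of edges added
to $\beta$ is at most twice the weight, and the claim follows.

The last line is blocked by the empty matching. Let $D$ be the first blocked
line, and let $\gamma$ block it. If $D$ follows from two earlier lines, two
applications of the claim give a good $\beta\supseteq\gamma$ such that
$R\cup\beta$ satisfies both of them, and hence $D$. If $D$ is a $2w$-axiom, we
obtain such a $\beta$ by playing as the opponent. We start with
$\beta=\gamma$ and answer with edges of $R\cup\beta$, extending $\beta$ by
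Lemma \ref{exp} when necessary. In both cases a term of $D$ is included in
$R\cup\beta$. This term is compatible with $\gamma$, a contradiction. \eop

The bijective pigeonhole principle has an atom $p_e$ for each edge $e$ between
$A$ and $H$. For each vertex it has the disjunction of the atoms at that
vertex and the binary clauses excluding any two of them. The system Res($r$)
works with disjunctions of conjunctions of at most $r$ literals. It has the
axioms $p\vee\neg p$ and the rules of weakening, $\wedge$-introduction and
cut \cite{abe02}.

\begin{corollary}
For all $m,r\geq1$, every Res($r$) refutation of the bijective pigeonhole
principle with $m+1$ pigeons and $m$ holes has at least
$2^{\lfloor c_0m/r\rfloor}$ lines.
\end{corollary}
Proof: Say that a matching makes $p_e$ true if it contains $e$, and makes
$\neg p_e$ true if it contains another edge meeting $e$. Replace each formula
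by the set of matchings with at most $r$ edges that make all literals of one
of its conjunctions true. Initial clauses and axioms become 1-axioms. No
matching makes two opposite literals true, so the conclusion of each rule
follows from its premises. If $c_0m/r\geq1$, Theorem \ref{php} applies, and
otherwise there is nothing to prove. \eop

We can now prove the theorem left unproved in Section \ref{cost}. A bijection
between $X\setminus X'$ and $X'\setminus X$ would carry $M$ to a model of
$F\cup L$. We show that partial bijections carry enough of $M$ to turn a
refutation of $F\cup L$ into one of the pigeonhole principle.

\medskip\noindent
Proof of Theorem \ref{local}: We take $c_0$ from Theorem \ref{php}. Let $A$
and $H$ be the larger and the smaller of the sets $X\setminus X'$ and
$X'\setminus X$. In both parts of the theorem $r<m$, and so $2r\leq n-2$.
Hence every permutation agrees with some even permutation on any given set of
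at most $2r$ elements.

For a matching $\gamma$, let $\hat\gamma\in S_n$ exchange the two ends of each
edge of $\gamma$ and fix all other elements. We say that $\gamma$ {\em
settles} a set $T\subseteq[n]$ if it covers $T\cap(A\cup H)$. In that case
$\hat\gamma$ maps $T\cap X$ into $X'$ and $T\setminus X$ into
$[n]\setminus X'$, and its restriction to $T$ depends only on the edges that
meet $T$. We say that $\gamma$ {\em forces} a literal $\lambda$ if it settles
some support $T$ of $\lambda$, $|T|\leq r$, such that $M$ satisfies
$\pi\lambda$ for one (equivalently, every) even $\pi$ that agrees with
$\hat\gamma$ on $T$.

Forcing is preserved under extensions of $\gamma$ and is witnessed by at most
$r$ edges. No matching forces both $\lambda$ and $\neg\lambda$, since one
even permutation can agree with $\hat\gamma$ on both supports involved. For a
clause $C$, let $D(C)$ consist of the matchings with at most $r$ edges that
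force a literal of $C$. A matching satisfies $D(C)$ if and only if it forces
a literal of $C$. Consequently, if $C$ is a resolvent of $C'$ and $C''$, then
$D(C)$ follows from $D(C')$ and $D(C'')$. For the empty clause, $D(C)$ has no
terms.

Next, we show that $D(C)$ is a $2r$-axiom for every $C\in F\cup L$. For a
literal of $L$, it suffices to settle the support given by the definition of
locality. Let $C\in F$ have a support $T$, $|T|\leq r$. In at most $r$ moves
we obtain a matching $\gamma$ that settles $T$. Let $\pi$ be even and agree
with $\hat\gamma$ on $T$. The clause $\pi C$ belongs to $F$, so it contains a
literal $\lambda'$ true in $M$. Let $U$ be a support of $\lambda'$,
$|U|\leq r$. In at most $r$ further moves we obtain a matching
$\beta\supseteq\gamma$ that settles $U$, and therefore also
$U'=\hat\beta(U)$. Let $\rho$ be even and agree with $\hat\beta$ on
$T\cup U'$. Then $\rho C=\pi C$, so $\lambda=\rho^{-1}\lambda'$ belongs to
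$C$. Since $\rho(U')=U$, the set $U'$ supports $\lambda$. As $M$ satisfies
$\rho\lambda=\lambda'$, the matching $\beta$ forces $\lambda$.

Thus a resolution refutation of $F\cup L$ yields an $(r,2r)$-refutation of
the same length. If $r^2\leq c_0m$, then $w=\lfloor c_0m/r\rfloor$ satisfies
$w\geq r$ and $w\geq c_0m/(2r)$. The first part now follows from
Theorem \ref{php}.

For the second part, let $3r\leq m$. A matching with fewer than $m$ edges can
be extended to cover any given vertex. Hence, for each $C\in F\cup L$, every
matching with at most $r$ edges has an extension that forces a literal of $C$.
We show by induction that no matching forces a literal that unit propagation
has made false. Let a clause $C$ propagate $\lambda$, and suppose that some
matching, which we may take to have at most $r$ edges, forces $\neg\lambda$.
One of its extensions forces a literal of $C$. This literal is not $\lambda$,
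so it was made false earlier, contrary to the induction hypothesis. Since each
clause of $F\cup L$ has a literal forced by some matching, unit propagation
never falsifies a clause. \eop

\end{document}
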